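\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title[A thin tube and generic independence of eigenfunctions]{A thin tube shows that the squared Dirichlet eigenfunctions are generically linearly independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the genericity theorem of Privat and Sigalotti for the Dirichlet Laplacian on bounded connected $\mathcal{C}^m$ domains of $\R^d$, where $d\ge2$ and $1\le m\le\infty$. The proof consists in growing a thin tube out of the domain. The first $n$ eigenvalues cannot cross while the tube grows, and in the infinite tube the corresponding eigenfunctions are told apart by their rates of decay. No reference domain is needed: any given nontrivial relation, real-analytic on the whole space, among finitely many eigenvalues and values of eigenfunctions fails to hold identically on a generic domain. In particular, generically, the squared eigenfunctions are linearly independent and the spectrum is non-resonant.
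\end{abstract}

\maketitle

\section*{Introduction}

The eigenvalues and eigenfunctions of a domain can seldom be computed, and yet many criteria in control theory and shape optimization ask that they avoid certain relations. One therefore tries to prove that such relations fail for most domains, in the sense of Baire. The model statement is the generic simplicity of the Dirichlet spectrum, due to Micheletti \cite{Mich1,Mich2} and Uhlenbeck \cite{Uhl}. Henry's book \cite{Henry} develops the subject by means of infinitesimal variations of the boundary, and recent results in this spirit have been obtained by Boulard \cite{Boulard} and by Payne and Zhao \cite{PZ}.

Privat and Sigalotti \cite[Theorems 3 and 4]{PS} found a general principle for bounded connected $\mathcal{C}^m$ domains in dimension at least two. Consider an analytic relation among the first $n$ eigenvalues and the values of the first $n$ eigenfunctions at $n$ points. If it fails on one bi-Lipschitz image of the ball whose first $n$ eigenvalues are simple, then it fails generically. Their main consequences are the generic linear independence of the squared eigenfunctions, conjectured in the plane by H\'ebrard and Henrot \cite{HH}, and the generic non-resonance of the spectrum.

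Their proof, inspired by Hillairet and Judge \cite{HJ1}, joins a given domain to an approximation of the reference domain by an analytic path. Eigenvalues that cross along the way would exchange their labels, so the path is taken from Teytel's theorem \cite{Teytel} on the avoidance of multiple eigenvalues. The proof also uses the uniform stability theorem of Arendt and Daners \cite{AD} and a further deformation for domains that are not topological balls. Each application then requires a computation on an orthotope. We know of no other proof for Euclidean domains. On closed manifolds, F\"urst, Hekkelman and Leimbach \cite{FHL} have recently proved generic independence of eigenvalues and of products of eigenfunctions, through conformal changes of the metric and pseudodifferential calculus.

The purpose of this paper is to show that all these ingredients can be replaced by one construction. We let a tube of width $\pi\eps$ grow out of the top of the given domain. If $\eps$ is small, domain monotonicity confines the first $n$ eigenvalues to disjoint intervals, whatever the length of the tube. Hence there are no crossings to avoid, and the topology of the domain plays no role. When the tube is infinite, a sine series shows that the $j$th eigenfunction decays along it at the rate
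$$\kappa_j=\sqrt{k_j\eps^{-2}-\lambda_j}$$
for some integer $k_j$. These rates are distinct, so the squared eigenfunctions are linearly independent. After a small dent in the wall of the tube the rates are rationally independent, and then the eigenfunctions satisfy no analytic relation at all. Analytic continuation carries the conclusion back to domains near the initial one. As a by-product, the hypothesis on the reference domain disappears from the theorem: it is enough that the relation be nontrivial.

Several ideas are borrowed. Propagation along an analytic path comes from \cite{HJ1,PS}, and Hillairet and Judge have also exploited degenerations in which variables separate \cite{HJ2}. Exponential decay in a narrow branch is classical, see for instance \cite{DNG}. Moving eigenvalues by Hadamard's formula on a flat face appears in \cite[Corollary 8]{PS}, and the progression from squares to eigenvalues to general products also appears in \cite{FHL}. What we believe to be new is the use of a tube both to prevent crossings and to produce independence.

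Section~\ref{theor} recalls three classical facts, with their short proofs, and then establishes the abstract result (Theorem~\ref{main}) and its consequences. Section~\ref{applications} indicates how these feed the two applications considered in \cite{PS}.

\section{Generic properties by growing a tube}\label{theor}

\subsection{Notations and classical facts}

We fix $d\ge2$ and write $\N=\{1,2,\dots\}$. A \emph{domain} is a nonempty connected open subset of $\R^d$, possibly unbounded. Analytic means real-analytic. Let $X$ be the Banach space of $\mathcal{C}^1$ vector fields on $\R^d$ that are bounded together with their first derivatives. For a domain $U$ and $V\in X$ we set
$$U[V]=(\Id+V)(U).$$

For $m\in\N\cup\{\infty\}$, let $\Sigma_m$ be the set of bounded domains with $\mathcal{C}^m$ boundary. It carries the usual $\mathcal{C}^m$ topology, in which the domains near $\Omega$ are the $\Omega[V]$ with $V$ small in $\mathcal{C}^m$. It is a Baire space \cite{Mich2}, and the $\mathcal{C}^\infty$ domains are dense in it. The images of the unit ball under $\mathcal{C}^m$-diffeomorphisms of $\R^d$ form an open subset $D_m$. A property is \emph{generic} if it holds on a countable intersection of open dense sets.

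For any domain $U$ and $j\in\N$, put
$$\lambda_j^U=\inf_{\substack{E\subset \mathcal{C}_c^\infty(U)\\ \dim E=j}}\ \max_{u\in E\setminus\{0\}}\frac{\int|\nabla u|^2}{\int u^2}.$$
One may equally use subspaces of $H^1_0(U)$. These numbers do not increase when $U$ is enlarged. We call $U$ \emph{$n$-simple} if $\lambda_1^U<\dots<\lambda_{n+1}^U$. In that case, by the min-max principle \cite[Section XIII.1]{RS}, the spectrum of the Dirichlet Laplacian below $\lambda_{n+1}^U$ consists exactly of the simple eigenvalues $\lambda_1^U,\dots,\lambda_n^U$, even if $U$ is unbounded. The corresponding real $L^2$-normalized eigenfunctions $\phi_j^U$ are defined up to sign and are analytic in $U$. We extend them by zero and write $\lambda^U=(\lambda_1^U,\dots,\lambda_n^U)$ and $\phi^U=(\phi_1^U,\dots,\phi_n^U)$.

Let $F:(\R^n)^n\times\R^n\to\R$ be analytic. For an $n$-simple domain $U$, define an analytic function of $\bx=(x_1,\dots,x_n)\in U^n$ by
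$$F^U(\bx)=F\big(\phi^U(x_1),\dots,\phi^U(x_n),\lambda^U\big).$$
As in \cite{PS}, we say that $U$ \emph{satisfies $\P_F$} if it is $n$-simple and $F^U\not\equiv0$ for some choice of the signs of the eigenfunctions.

Point values are controlled by the mean value formula. If $-\Delta u=\lambda u$ near the closed ball of center $x$ and radius $r$, then
\begin{equation}\label{mean}
u(x)\int_{|z|<r}\cos(\sqrt\lambda\,z_1)\,dz=\int_{|z|<r}u(x+z)\,dz .
\end{equation}
Indeed, the spherical averages of $u(x)\cos(\sqrt\lambda\,z_1)$ and of $u(x+z)$ are smooth radial solutions of the same equation with the same value at $z=0$. The integral on the left is an entire function of $\lambda$, positive when $r\sqrt\lambda<\pi/2$.

The next three propositions are standard. We prove them because the first two are needed on unbounded domains, and so that no genericity result is taken for granted.

\begin{prop}\label{pert}
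Let $U$ be an $n$-simple domain. For $V$ near $0$ in $X$, the domain $U[V]$ is $n$-simple and, with suitable signs, the following hold.
\begin{itemize}
\item[(i)] For every $\bx\in U^n$, $F^{U[V]}(\bx)\to F^U(\bx)$ as $V\to0$.
\item[(ii)] If $\omega\subset U$ is an open ball and $\bx\in\omega^n$, then $F^{U[V]}(\bx)$ is analytic in $V$ when $V$ is restricted to the fields vanishing on $\omega$.
\item[(iii)] For $j\le n$, $\lambda_j^{U[V]}$ is analytic in $V$. If $V\in\mathcal{C}_c^\infty$ and $U$ has smooth boundary near the support of $V$, with outer normal $\nu$, then
\begin{equation}\label{had}
\frac{d}{dt}\Big|_{t=0}\lambda_j^{U[tV]}=-\int_{\partial U}(\partial_\nu\phi_j^U)^2\,V\cdot\nu\,d\sigma .
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
Composition with $\Id+V$ turns the eigenvalue problem on $U[V]$ into
\begin{equation}\label{pull}
-\dv(A_V\nabla u)=\lambda J_Vu,\qquad \int_UJ_Vu^2=1,\qquad u\in H_0^1(U),
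\end{equation}
where $J_V=\det(I+DV)$ and $A_V=J_V(I+DV)^{-1}(I+DV)^{-\top}$ are analytic in $V$ with values in $L^\infty$. Rayleigh quotients change by a factor $1+O(\|V\|_X)$. So do all the min-max values, and $U[V]$ is therefore $n$-simple.

At $V=0$ and $(\phi,\lambda)=(\phi_j^U,\lambda_j^U)$, the linearization of \eqref{pull} is
$$(v,\mu)\mapsto\Big((-\Delta-\lambda)v-\mu\phi,\ 2\int\phi v\Big).$$
It is an isomorphism from $H^1_0(U)\times\R$ onto $H^{-1}(U)\times\R$, because $\lambda$ is a simple isolated eigenvalue. By the analytic implicit function theorem, $\lambda_j^{U[V]}$ and $\phi_j^{U[V]}\circ(\Id+V)\in H^1_0(U)$ are analytic in $V$. In particular $\phi_j^{U[V]}\to\phi_j^U$ in $L^2(\R^d)$, and \eqref{mean} gives (i) and (ii). Finally, differentiating \eqref{pull} and testing with $\phi$ shows that the derivative in \eqref{had} equals
$$\int_U\Big((|\nabla\phi|^2-\lambda\phi^2)\dv V-2\,DV\nabla\phi\cdot\nabla\phi\Big).$$
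The integrand is the divergence of $(|\nabla\phi|^2-\lambda\phi^2)V-2(V\cdot\nabla\phi)\nabla\phi$, which gives Hadamard's formula \eqref{had}.
\end{proof}

\begin{prop}\label{exh}
If $U$ satisfies $\P_F$ and is the union of an increasing sequence of domains $U_k$, then $U_k$ satisfies $\P_F$ for large $k$.
\end{prop}

\begin{proof}
Each compact subset of $U$ lies in $U_k$ for large $k$. Thus $\lambda_j^{U_k}\to\lambda_j^U$ for all $j$, and $U_k$ is eventually $n$-simple. Let $j\le n$ and assume inductively that $\phi_i^{U_k}\to\phi_i^U$ in $L^2$ for $i<j$. Then $c_i=\int\phi_j^{U_k}\phi_i^U$ tends to $0$ for $i<j$, while the spectral theorem gives
$$\lambda_j^{U_k}\ge\lambda_j^Uc_j^2+\lambda_{j+1}^U(1-c_1^2-\dots-c_j^2).$$
Hence $c_j^2\to1$, that is, $\phi_j^{U_k}\to\phi_j^U$ in $L^2$ for suitable signs. By \eqref{mean}, $F^{U_k}\to F^U$ pointwise.
\end{proof}

\begin{prop}[Micheletti, Uhlenbeck]\label{simple}
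The $n$-simple $\mathcal{C}^\infty$ domains are dense in $\Sigma_m$.
\end{prop}

\begin{proof}
In a given nonempty open subset of $\Sigma_m$, choose a $\mathcal{C}^\infty$ domain $\Omega$ that minimizes, among such domains, the sum of the multiplicities of $\lambda_1^\Omega,\dots,\lambda_n^\Omega$. By continuity of the eigenvalues, small deformations cannot increase these multiplicities. They are therefore constant along $\Omega[tV]$, for $V\in\mathcal{C}_c^\infty$ and $t$ small.

By first-order perturbation theory (\cite[Chapter VII]{Kato}, \cite[Section 2.5]{Henrot}), the slopes of the branches issuing from $\lambda_j^\Omega$ are the eigenvalues of the form $(u,v)\mapsto-\int_{\partial\Omega}\partial_\nu u\,\partial_\nu v\,V\cdot\nu\,d\sigma$ on its eigenspace. For $j\le n$ these branches coincide, so the form is a multiple of the $L^2$ product for every $V$. If the eigenspace contained an orthonormal pair $u,v$, we would get $\partial_\nu u\,\partial_\nu v\equiv0$. One factor, say $\partial_\nu u$, would vanish on an open piece of $\partial\Omega$. The extension of $u$ by zero would solve the eigenvalue equation across that piece, and analyticity would force $u=0$.
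\end{proof}

\subsection{The abstract genericity result}

We write points of $\R^d$ as $(y,s)\in\R^{d-1}\times\R$ and set $Q_\eps=(0,\pi\eps)^{d-1}$. The source of all independence in this paper is the following separation of variables.

\begin{lemma}\label{decay}
Let $U$ be an $n$-simple domain such that $\lambda_n^U<\eps^{-2}$ and $U\cap\{s>s_0\}=Q_\eps\times(s_0,\infty)$ for some $s_0$. For each $j\le n$ there are $k_j\in\N$ and a trigonometric polynomial $\psi_j$, with $\partial_{y_1}\psi_j\not\equiv0$ on $\{y_1=0\}$, such that
$$\lim_{s\to\infty}e^{\kappa_js}\phi_j^U(\cdot,s)=\psi_j\ \text{ in }\mathcal{C}^1(\overline{Q_\eps}),\qquad\text{where }\kappa_j=\sqrt{k_j\eps^{-2}-\lambda_j^U}.$$
The rates $\kappa_1,\dots,\kappa_n$ are positive and pairwise distinct.
\end{lemma}

\begin{proof}
Expand $\phi_j^U(\cdot,s)$ in the basis $e_K(y)=\prod_l\sin(K_ly_l/\eps)$, $K\in\N^{d-1}$. The coefficient of $e_K$ solves $u''=(|K|^2\eps^{-2}-\lambda_j^U)u$ and is square integrable on $(s_0,\infty)$. Hence
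$$\phi_j^U(y,s)=\sum_Kc_K\,e^{-(s-s_0)\sqrt{|K|^2\eps^{-2}-\lambda_j^U}}\,e_K(y),\qquad s>s_0.$$
The $c_K$ are bounded, since the trace of $\phi_j^U$ on $Q_\eps\times\{s_0\}$ is in $L^2$. They are not all zero, since $\phi_j^U$ is analytic in $U$. Let $k_j$ be the least value of $|K|^2$ with $c_K\ne0$. By dominated convergence the stated limit exists and is a nontrivial combination of the $e_K$ with $|K|^2=k_j$. For such $K$, the entry $K_1$ is determined by the other entries, so the functions $\partial_{y_1}e_K|_{y_1=0}$ are linearly independent. This proves the assertion on $\psi_j$. The rates are distinct because $0<|\lambda_i^U-\lambda_j^U|<\eps^{-2}$ for $i\ne j$.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$, $m\in\N\cup\{\infty\}$ and $n\in\N$, and let $F:\R^{n(n+1)}\to\R$ be analytic and not identically zero. Then the domains satisfying $\P_F$ form an open and dense subset of $\Sigma_m$.
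\end{theorem}

\begin{proof}
Openness follows from Proposition~\ref{pert}(i). For density, we may replace $F(\xi_1,\dots,\xi_n,\lambda)$ by the product of the functions $F(S\xi_1,\dots,S\xi_n,\lambda)$ over all diagonal matrices $S$ with diagonal entries $\pm1$. This product is analytic and not identically zero, and now $F^U$ does not depend on the signs of the eigenfunctions. By Proposition~\ref{simple}, it suffices to approximate a bounded $n$-simple $\mathcal{C}^\infty$ domain $\Omega$ by domains satisfying $\P_F$.

\smallskip
\emph{Step 1: attaching a tube.}
Place the origin at a point of $\overline\Omega$ where $s$ is maximal. Then $\Omega\subset\{s<0\}$, and near the origin $\Omega$ is the region below the graph of a smooth function $g$ with $g(0)=0$. Thus there is $a>0$ such that, for all small $\eps$, we have $g>-a$ on $Q_\eps$ and
\begin{equation}\label{graph}
\Omega\cap\big(Q_\eps\times(-2a,\infty)\big)=\{(y,s)\mid y\in Q_\eps,\ -2a<s<g(y)\}.
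\end{equation}
Set $U_\eps=\Omega\cup\big(Q_\eps\times(-a,\infty)\big)$. We claim that $\lambda_j^{U_\eps}\to\lambda_j^\Omega$ as $\eps\to0$, for every $j$.

Monotonicity gives $\lambda_j^{U_\eps}\le\lambda_j^\Omega$. For $u\in H_0^1(U_\eps)$, the Poincar\'e inequality on the cross-sections gives $\int_{\{s>0\}}u^2\le\eps^2\int|\nabla u|^2$. By Rellich's compactness theorem, an $H^1$-bounded sequence $u_\eps\in H_0^1(U_\eps)$ with $\eps\to0$ therefore has a subsequence converging weakly in $H^1(\R^d)$ and strongly in $L^2(\R^d)$. The limit vanishes almost everywhere outside the smooth domain $\Omega$, so it belongs to $H_0^1(\Omega)$. Apply this to $L^2$-orthonormal bases of almost optimal spaces $E$ in the definition of $\lambda_j^{U_\eps}$. The limits are orthonormal, and lower semicontinuity of the Dirichlet integral yields $\lambda_j^\Omega\le\liminf\lambda_j^{U_\eps}$. This proves the claim.

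We can thus fix $\eps$ so that $\lambda_n^\Omega<\eps^{-2}$ and $U=U_\eps$ satisfies $\lambda_j^\Omega<\lambda_{j+1}^U$ for $j\le n$. From now on, $W$ denotes a smooth field with compact support in $\{s>0\}$, so that $\Omega\subset U[W]$. If $\|W\|_X$ is less than some $\delta>0$, then $\Id+W$ is a diffeomorphism and, comparing Rayleigh quotients, $\lambda_j^\Omega<\lambda_{j+1}^{U[W]}$ for $j\le n$. For any domain $O$ between $\Omega$ and $U[W]$ we then have $\lambda_j^O\le\lambda_j^\Omega<\lambda_{j+1}^{U[W]}\le\lambda_{j+1}^O$. In short,
\begin{equation}\label{trap}
\|W\|_X<\delta\ \text{ and }\ \Omega\subset O\subset U[W]\quad\Longrightarrow\quad O\text{ is $n$-simple}.
\end{equation}
In particular, Lemma~\ref{decay} applies to $U$ and to each of these $U[W]$.

\smallskip
\emph{Step 2: some $U[W]$ with $\|W\|_X<\delta$ satisfies $\P_F$.}
The functions $(\partial_\nu\phi_j^U)^2$, $j\le n$, are linearly independent on the wall $\Gamma=\{0\}\times(0,\pi\eps)^{d-2}\times(0,\infty)$. Indeed, multiply a nontrivial combination of them by $e^{2\kappa_js}$, where $\kappa_j$ is the smallest rate occurring in it. By Lemma~\ref{decay}, the result tends to a nonzero multiple of $(\partial_{y_1}\psi_j)^2$ as $s\to\infty$.

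By \eqref{had}, the differential at $0$ of $W\mapsto\lambda^{U[W]}$ is therefore onto $\R^n$, already on the fields whose support meets $\partial U$ only in $\Gamma$. By the inverse function theorem on a suitable $n$-dimensional space of such fields, the vectors $\lambda^{U[W]}$ with $\|W\|_X<\delta$ cover a nonempty open subset of $(-\infty,\eps^{-2})^n$. Each of the countably many conditions
$$F(\cdot,\lambda)\equiv0,\qquad\quad\sum_{j=1}^nq_j\sqrt{k_j\eps^{-2}-\lambda_j}=0\quad(q\in\Z^n\setminus\{0\},\ k\in\N^n)$$
confines $\lambda$ to the zero set of a nonzero analytic function, which has measure zero. Fix $W$ such that $\lambda=\lambda^{U[W]}$ satisfies none of them. Write $\phi=\phi^{U[W]}$, and let $\kappa_j$ and $\psi_j$ now refer to $U[W]$. The $\kappa_j$ are rationally independent.

We claim that $f\circ\phi\not\equiv0$ on $U[W]$ for every nonzero analytic $f:\R^n\to\R$. Choose $y\in Q_\eps$ where no $\psi_j$ vanishes. Then $\phi_j(y,s)=b_j(s)e^{-\kappa_js}$, with $b_j(s)\to\psi_j(y)$ and $|b_j(s)|\le C$ for large $s$. Let $\sum_\beta c_\beta\xi^\beta$ be the Taylor series of $f$ at $0$. Among the multi-indices with $c_\beta\neq0$, exactly one, say $\alpha$, minimizes $\beta\cdot\kappa$. Hence, as $s\to\infty$,
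$$e^{(\alpha\cdot\kappa)s}f(\phi(y,s))=\sum_\beta c_\beta\,b(s)^\beta e^{-((\beta-\alpha)\cdot\kappa)s}\longrightarrow c_\alpha\,\psi(y)^\alpha\ne0.$$
The passage to the limit is justified because, for $s\ge s_1$, the terms are bounded by $|c_\beta|C^{|\beta|}e^{-((\beta-\alpha)\cdot\kappa)s_1}$, which is summable if $s_1$ is large. This proves the claim.

Now pick $\xi_1,\dots,\xi_n\in\R^n$ with $F(\xi_1,\dots,\xi_n,\lambda)\ne0$. By the claim we can replace $\xi_1$ by some $\phi(x_1)$, then $\xi_2$ by some $\phi(x_2)$, and so on, keeping the value of $F$ nonzero. Thus $U[W]$ satisfies $\P_F$.

\smallskip
\emph{Step 3: retracting the tube.}
Let $h\in\mathcal{C}^\infty(\R^{d-1})$ be positive on $Q_\eps$ and zero elsewhere. Let $\chi\in\mathcal{C}^\infty(\R)$ be nondecreasing, equal to $0$ on $(-\infty,-2a]$ and to $1$ on $[-a,\infty)$. Put $V(y,s)=(0,h(y)\chi(s))$. For $t\ge0$, the map $\Id+tV$ preserves each vertical line and has derivative at least $1$ along it. It is thus a diffeomorphism whose inverse has bounded derivative. By \eqref{graph},
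$$\Omega[tV]=\Omega\cup\{(y,s)\mid y\in Q_\eps,\ -a<s<g(y)+th(y)\}.$$
These domains increase to $U$ as $t\to\infty$, so their images under $\Id+W$ increase to $U[W]$. By Proposition~\ref{exh}, $(\Id+W)(\Omega[t_0V])$ satisfies $\P_F$ for some $t_0>0$.

Consider the maps
$$T_p=\Id+tV+\tau\,W\circ(\Id+t_0V),\qquad p=(t,\tau)\in\R^2.$$
They depend affinely on $p$, and they all equal the identity on a fixed open ball $\omega\subset\Omega\cap\{y_1<0\}$. Let $L$ be the broken line from $(0,0)$ to $(t_0,0)$ to $(t_0,1)$. For $p\in L$ we have $T_p=(\Id+\tau W)\circ(\Id+tV)$, and so $\Omega\subset T_p(\Omega)\subset U[\tau W]$. By \eqref{trap}, $T_p(\Omega)$ is $n$-simple.

For $p'$ near $p\in L$, the domain $T_{p'}(\Omega)$ is the deformation of $T_p(\Omega)$ by the field $(T_{p'}-T_p)\circ T_p^{-1}\in X$, which is linear in $p'-p$ and vanishes on $\omega$. By Proposition~\ref{pert}(ii), for each $\bx\in\omega^n$ the function
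$$H(p)=F^{T_p(\Omega)}(\bx)$$
is therefore defined and analytic on a connected open neighborhood of $L$. For $p=(t_0,1)$, the analytic function $F^{T_p(\Omega)}$ is not identically zero, so we can choose $\bx\in\omega^n$ with $H(t_0,1)\ne0$. Then $H(p)\ne0$ for some $p$ arbitrarily close to $(0,0)$. The corresponding domains $T_p(\Omega)$ satisfy $\P_F$ and tend to $\Omega$ in $\Sigma_m$.
\end{proof}

\subsection{Consequences of the abstract result}

In the following statements $d\ge2$ and $m\in\N\cup\{\infty\}$ are arbitrary. The first one contains Theorems 3 and 4 of \cite{PS}. There each $\P_{F_n}$ is assumed to hold on some bi-Lipschitz image of the ball, and this assumption implies $F_n\not\equiv0$.

\begin{cor}\label{abstract}
Let $F_n:\R^{n(n+1)}\to\R$, $n\in\N$, be analytic functions, none of which is identically zero. Then a generic $\Omega\in\Sigma_m$, and likewise a generic $\Omega\in D_m$, satisfies $\P_{F_n}$ for all $n$.
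\end{cor}

\begin{proof}
Intersect the open dense sets given by Theorem~\ref{main}, and recall that $D_m$ is open in $\Sigma_m$.
\end{proof}

The next two statements contain Corollaries 7 and 8 of \cite{PS}. No example has to be computed.

\begin{cor}\label{squares}
For a generic $\Omega\in\Sigma_m$, the spectrum is simple and the squares $(\phi_j^\Omega)^2$, $j\in\N$, are linearly independent on every measurable subset of $\Omega$ of positive measure. The same holds for the family of all monomials in the eigenfunctions.
\end{cor}

\begin{proof}
Let $M_1,\dots,M_N$ be distinct monomials in $n\ge N$ variables. The polynomial $F=\det\big(M_k(\xi_i)\big)_{1\le i,k\le N}$ is nonzero. There are countably many such $F$, so a generic $\Omega$ satisfies all the corresponding $\P_F$. A nontrivial combination of the functions $M_k\circ\phi^\Omega$ is then a nonzero analytic function on $\Omega$, and its zero set has measure zero.
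\end{proof}

If only the squares are wanted, Step 2 of the proof of Theorem~\ref{main} can be skipped. The functions $(\phi_j^U)^2$ decay at distinct rates, so $U$ itself satisfies $\P_F$ for $F=\det(\xi_{ij}^2)$, and one takes $W=0$ in Step 3.

\begin{cor}\label{nonres}
Let $G:\R^n\to\R$ be analytic and not identically zero, for instance a nonzero linear form. Then $G(\lambda_1^\Omega,\dots,\lambda_n^\Omega)\ne0$ for a generic $\Omega\in\Sigma_m$. Moreover, the eigenvalues of a generic $\Omega\in\Sigma_m$ are algebraically independent over $\Q$. In particular the spectrum is non-resonant, that is, linearly independent over $\Q$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{main} to $F(\xi_1,\dots,\xi_n,\lambda)=G(\lambda)$. Then let $n$ vary and let $G$ range over the nonzero polynomials with rational coefficients.
\end{proof}

\section{Links with shape optimization and control theory}\label{applications}

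We conclude by locating the spectral facts used in the two applications of \cite[Section 2]{PS}, to which we refer for the deductions themselves.

\subsection{Placement of a damping region}
The problem of H\'ebrard and Henrot is to maximize $\min_{j\le N}\int_A(\phi_j^\Omega)^2$ over the subsets $A\subset\Omega$ of prescribed measure. The argument recalled in \cite{PS} needs to know that no nontrivial combination of the $(\phi_j^\Omega)^2$ is constant on a set of positive measure. For a generic domain this is a case of Corollary~\ref{squares}, since the constant $1$ is one of the monomials.

\subsection{Bilinear Schr\"odinger equation}
For the equation $i\partial_t\psi=(-\Delta+u(t)B)\psi$, the approximate controllability criterion of \cite{CMSB}, as used in \cite{PS}, asks for a non-resonant spectrum and for $\int_\Omega B\phi_k^\Omega\phi_{k+1}^\Omega\ne0$ for all $k$. For fixed $k$, consider the pairs $(\Omega,B)\in\Sigma_m\times L^\infty(\R^d,\R)$ such that $\Omega$ is $(k+1)$-simple and this integral is nonzero. They form an open set, by the $L^2$ continuity obtained in the proof of Proposition~\ref{pert}. This set is dense, by Proposition~\ref{simple} and because $\phi_k^\Omega\phi_{k+1}^\Omega\not\equiv0$. Together with Corollary~\ref{nonres}, this shows that both conditions hold for a generic pair.

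\end{document}
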